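# Watching a faster evader without cooperation: A selfish rule and its sharp range in the multi-pursuer detection game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of pursuers with sensing balls tries to keep a faster evader detected. All players have simple motion in $\mathbb R^d$, and the pursuers know the evader's current heading. We ask whether a pursuer needs to know anything about its teammates. Under the *selfish rule*, each pursuer steers as it would if it were alone and the evader had held its present heading from the start. We prove that this rule is exactly optimal for the team if every pursuer starts within $1/\sqrt2$ times its sensing radius of the evader. This holds for any number of pursuers, with unequal speeds and radii. The same motion is optimal for every subteam and every monotone detection requirement, such as detection by $k$ of $n$ sensors. The constant $1/\sqrt2$ is the largest that works for all speed ratios. For each fraction in $(1/\sqrt2,1)$, and pursuer speeds close enough to the evader's, there are four identical pursuers in the plane for which no strategy, even a centralized one, is optimal for every pair.

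*Keywords:* pursuit–evasion games, surveillance, multiple pursuers, decentralized strategies, sensor failure

## 1. Introduction

A team of mobile sensors can hold a fast intruder in view for longer than any member could alone. It is natural to credit the gain to coordination, with each sensor covering the exits that the others leave open. A coordinated plan, however, is made for one particular team, and it may be the wrong plan if a member has failed unnoticed. We ask whether a sensor can do its part optimally without knowing who else is on the team.

We study this question in the detection game of Rubio and Ruiz [1], with any number of pursuers. The evader has speed $\mu$. Pursuer $i$ has speed $v_i<\mu$ and sensing radius $R_i$, and it knows the evader's current heading.

**Main result.** Suppose that the evader ran forever with a constant heading $e$. A lone pursuer that initially detects it would then have a best heading $N_i(e)$, which keeps detection for a maximal time $T_i(e)$. The *selfish rule* applies this reply to an evader that turns: at time $t$, pursuer $i$ takes the heading $N_i(e(t))$. The function $N_i$ is computed once, from the pursuer's own initial data.

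> *If every pursuer starts within $R_i/\sqrt2$ of the evader, the selfish rule is optimal for every subteam and every monotone detection requirement at once (Theorem 2). With a larger constant in place of $1/\sqrt2$, there are teams for which no strategy has this property (Theorem 3).*

Inside this range, then, the whole advantage of a team comes from where its members start, and coordination adds nothing.

**Related work.** Surveillance–evasion games belong to the theory founded by Isaacs [2]; a classical one-pursuer example is [3]. Braun et al. [4] give partial results for two pursuers and an evader with bounded turning rate. The closest work is [1]. For two identical pursuers in the plane, it shows that the value at every state is a geometric escape time. Its explicit feedback steers toward a corner determined by both pursuers, and it leaves unequal and larger teams open. Our upper bound is the attainable-disk argument of [1]. Our value theorem covers arbitrary teams but fewer initial states, so it does not contain the theorem of [1].

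Observation of a faster target on a fixed course is studied in [5], and we claim no novelty for the heading $N_i(e)$ itself. The idea of answering the current heading as if it were constant comes from parallel pursuit [6, 7]. There the relative velocity stays on a fixed line, which makes the analysis scalar. Here it does not.

The worth of cooperation has been examined for capture games. Dorothy et al. [8] show that faster pursuers need no information about one another when capture is pointwise and the payoff depends on its location. For three pursuers as fast as the evader, Casini and Garulli [9] show that cooperation improves on the standard decentralized strategy by a factor of up to two. We know of no earlier result of either kind for the detection of a faster evader.

**Contributions.**

1. *A guarantee for one pursuer.* Suppose a selfish pursuer starts within $R/\sqrt2$. It detects the evader at every time at which it could have detected an evader running straight along the current bearing from the evader's starting point (Theorem 1).
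2. *Optimality for the team.* When all pursuers start in this range, we give the value for every monotone requirement, and one rule attains all these values (Theorem 2).
3. *Sharpness.* An explicit inequality between the initial distance and the speed ratio implies that different pairs need incompatible motions. Every distance in $(R/\sqrt2,R)$ satisfies it at some speed ratio, and every speed ratio satisfies it at some such distance (Theorem 3).

**How the proofs fit together.** Under the selfish rule, the relative position of the evader depends only on the elapsed time and the distribution of its past headings. Theorem 1 therefore reduces to an inequality for random unit vectors (Lemma 1), which is the main technical step. Theorem 2 follows by applying Theorem 1 to each pursuer. For Theorem 3 we show that optimality for a symmetric pair forces the selfish reply to a straight run along its axis (Lemma 2). We then exploit the forced replies with a short feint.

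**Organization.** Section 2 states the game. Sections 3–5 prove the three theorems, Section 6 gives examples, and Section 7 lists open problems. Appendix A proves Lemma 1.

## 2. Problem formulation

### 2.1. Dynamics and payoff

The evader $E$ and the pursuers $P_1,\dots,P_n$ move in $\mathbb R^d$ according to

$$\dot E=\mu e,\qquad \dot P_i=v_iu_i,\qquad |e|=|u_i|=1,\qquad 0<v_i<\mu, \tag{1}$$

with measurable headings. We take $E(0)=0$, write $P_i^0=P_i(0)$, and assume $|P_i^0|<R_i$ throughout. The pursuers that detect the evader at time $t$ form the set

$$I(t)=\{i:|E(t)-P_i(t)|\le R_i\}.$$

A *monotone requirement* is a nonempty family $\mathcal F$ of nonempty subsets of $\{1,\dots,n\}$ that is closed under taking supersets. The payoff is

$$t_{\mathcal F}=\inf\{t\ge0:I(t)\notin\mathcal F\}.$$

The pursuers maximize it and the evader minimizes it. The sets with at least $k$ elements give $k$-of-$n$ detection. The sets that meet a given nonempty set $S$ give the game in which only the subteam $S$ has working sensors.

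### 2.2. Strategies and value

A team strategy maps evader controls to pursuer controls. It is *nonanticipative* if its output up to any time depends only on its input up to that time. As in [1], every pursuer may use the evader's current heading, even while the evader is outside that pursuer's own ball.

The value $V_{\mathcal F}$ is the supremum, over nonanticipative strategies, of the infimum of $t_{\mathcal F}$ over evader controls. A strategy is *optimal for $\mathcal F$* if it ensures $t_{\mathcal F}\ge V_{\mathcal F}$ against every evader control. It is *optimal for the subteam $S$* if it is optimal for the family of sets that meet $S$.

A rule is *teammate-blind* if it gives each pursuer a nonanticipative response determined by $(P_i^0,v_i,R_i,\mu)$ alone.

### 2.3. Tracking times and the selfish rule

At time $T$, pursuer $i$ can sense only points within $R_i+v_iT$ of $P_i^0$. For a unit vector $e$, the function $|\mu Te-P_i^0|-R_i-v_iT$ is convex in $T$, negative at $T=0$, and eventually positive. Its only positive zero is the *tracking time*

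$$T_i(e)=\frac{p+\sqrt{p^2+(\mu^2-v_i^2)(R_i^2-|P_i^0|^2)}}{\mu^2-v_i^2},\qquad p=\mu\,e\cdot P_i^0+v_iR_i. \tag{2}$$

It increases with $e\cdot P_i^0$. The selfish rule is the teammate-blind rule

$$u_i(t)=N_i(e(t)),\qquad N_i(e)=\frac{\mu T_i(e)\,e-P_i^0}{R_i+v_iT_i(e)}. \tag{3}$$

Each $N_i(e)$ is a unit vector. Define

$$U_{\mathcal F}=\min_{|q|=1}\ \max_{S\in\mathcal F}\ \min_{i\in S}T_i(q). \tag{4}$$

**Proposition 1 (Upper bound).** *Some constant evader heading ensures $t_{\mathcal F}\le U_{\mathcal F}$ against all pursuer controls.*

*Proof.* Let the evader hold a heading $q$ that attains the minimum in (4), and let $t>U_{\mathcal F}$. Every $S\in\mathcal F$ has a member with $T_i(q)<t$, and this member cannot sense the point $\mu tq$ at time $t$. Hence $I(t)\notin\mathcal F$. ∎

Sections 5 and 6 use one external result, [1, Theorem 2]. For two pursuers in the plane with a common speed $v$ and radius $R$, the value is the infimum of the times $T$ for which some point $Q$ satisfies $|Q|<\mu T$ and $|Q-P_i^0|\ge R+vT$ for both $i$. In our setting both of these disks contain the origin in their interiors. Such a point therefore exists exactly when $T>\max_iT_i(q)$ for some $q$. Thus the value of an identical pair is $\min_q\max_iT_i(q)$.

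## 3. The guarantee of one selfish pursuer

### 3.1. Normalized variables

Fix one pursuer and drop its index. Put

$$x=P^0/R,\qquad a=|x|,\qquad B=1-a^2,\qquad \nu=v/\mu .$$

Let $f(\xi)$ be the positive solution of

$$2\xi=(1-\nu)\Big(f-\frac Bf\Big)+2\nu(f-1), \tag{5}$$

and let $r(\xi)=1-\nu+\nu f(\xi)$. Substitution in (2) and (3) gives

$$T(e)=\frac{R\,f(x\cdot e)}{\mu-v},\qquad \mu e-vN(e)=(\mu-v)\,m(e),\qquad m(e)=\frac{e+\nu x}{r(x\cdot e)}. \tag{6}$$

So $f$ is the normalized tracking time, and $m$ is the normalized velocity of the evader relative to the pursuer.

### 3.2. An averaging inequality

**Lemma 1.** *Let $a^2\le1/2$ and $0<\nu<1$. Let $e$ be a random unit vector with $\mathbb Ee=\lambda q$, where $\lambda\ge0$ and $|q|=1$. Then*

$$\big|f(x\cdot q)\,\mathbb E\,m(e)-x\big|\le1 .$$

*Idea of the proof.* The constant is easiest to see in the limit $\nu=1$ with $q\perp x$, where $f(\xi)=r(\xi)=1+\xi$. Reweight the distribution by $1/r$, let $b$ be the new mean of $e$, and put $\beta=x\cdot b$. The condition $\mathbb E(x\cdot e)=0$ says that the new variance of $x\cdot e$ equals $-\beta(1+\beta)$. The claim becomes

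$$1-|b|^2\ge-2\beta(1+\beta)-B\beta^2 .$$

That variance is at most $a^2(1-|b|^2)$, so $2a^2\le1$ suffices. Appendix A gives the complete proof.

### 3.3. The theorem

**Theorem 1 (One pursuer).** *Let a pursuer with $|P^0|\le R/\sqrt2$ follow the selfish rule against any evader control. If $E(t)=|E(t)|\,q$ for a unit vector $q$, and $t\le T(q)$, then*

$$|E(t)-P(t)|\le|P^0|+\big(R-|P^0|\big)\frac{t}{T(q)}\le R. \tag{7}$$

*Proof.* Assume $t>0$, and let $e$ be the evader's heading at a uniformly distributed instant of $[0,t]$. Then $\mathbb Ee=E(t)/(\mu t)$ is a nonnegative multiple of $q$. With $s=t/T(q)\le1$, equation (6) gives

$$\frac{E(t)-P(t)}R=-(1-s)\,x+s\,\big(f(x\cdot q)\,\mathbb E\,m(e)-x\big).$$

By Lemma 1, this vector has norm at most $(1-s)a+s$. ∎

The pursuer may lose the evader and regain it later. The theorem applies at each instant separately.

## 4. The value for every monotone requirement

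**Theorem 2 (Optimality of the selfish rule).** *Assume $|P_i^0|\le R_i/\sqrt2$ for all $i$. Then, for every monotone requirement $\mathcal F$, we have $V_{\mathcal F}=U_{\mathcal F}$, and the selfish rule is optimal for $\mathcal F$. In particular, it is optimal for all subteams simultaneously.*

*Proof.* Proposition 1 gives $V_{\mathcal F}\le U_{\mathcal F}$. Let the pursuers follow (3), and fix an evader control and a time $t\le U_{\mathcal F}$. Choose a unit vector $q$ with $E(t)=|E(t)|\,q$. By (4), some $S\in\mathcal F$ has $T_i(q)\ge t$ for all $i\in S$. Theorem 1 gives $S\subset I(t)$, so $I(t)\in\mathcal F$. Hence $t_{\mathcal F}\ge U_{\mathcal F}$. ∎

Suppose some sensors are dead from the start, and only the evader knows which. Under the hypothesis of Theorem 2, the working sensors still secure the full value of their own game.

**Remark 1 (Reaction delay).** Under the same hypothesis, let each pursuer use $N_i(e(t-\ell))$ for $t\ge\ell$, and any heading before that. Its position differs from the undelayed one by at most $2v_i\ell$. Since $7(1-1/\sqrt2)>2$, the margin in (7) gives

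$$t_{\mathcal F}\ge\Big(1-7\ell\max_i\frac{v_i}{R_i}\Big)U_{\mathcal F}.$$

## 5. Sharpness of the range

**Theorem 3 (Incompatible pairs).** *Let $d=2$, and let $a,\nu\in(0,1)$ satisfy*

$$a^2\Big(1+\nu\sqrt{1-(1-\nu^2)a^2}\Big)>1. \tag{8}$$

*There are four pursuers of speed $\nu\mu$ and radius $R$, each starting at distance $aR$ from the evader, for which no nonanticipative strategy is optimal for all three pairs $\{1,2\}$, $\{1,3\}$, $\{2,4\}$. Consequently, no teammate-blind rule is optimal in all two-pursuer games with these parameters.*

The left side of (8) tends to $2a^2$ as $\nu\to1$, so the constant in Theorems 1 and 2 cannot be increased. It tends to $1+\nu^2$ as $a\to1$, so the conflict occurs at every speed ratio. For $\nu=1/2$, condition (8) holds at $a=0.87$.

### 5.1. The selfish reply is forced

Scale so that $\mu=R=1$. A *mirror pair* with axis $q$ and angle $\alpha\in(\pi/2,\pi)$ consists of two pursuers at distance $a$ whose position vectors make the angle $\alpha$ with $q$, on opposite sides. For every heading $e$,

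$$\max_i\,e\cdot P_i^0\ge a\cos\alpha\,(e\cdot q)\ge a\cos\alpha,$$

with equality at $e=q$. By Section 2.3, the value of the pair is the common tracking time $T=T_i(q)$.

**Lemma 2.** *Let a strategy be optimal for a mirror pair with axis $q$ and value $T$. If the evader holds the heading $q$ on $[0,s]$, with $s<T$, then both members satisfy $P_i(s)=P_i^0+\nu sN_i(q)$.*

*Proof.* The point $Q=Tq$ is at distance $1+\nu T$ from both initial positions. Among the points that member $i$ can reach at time $s$, the stated one is the unique point nearest to $Q$. If member $i$ is elsewhere, then

$$|Q-P_i(s)|>1+\nu(T-s).$$

The other member $j$ starts off the axis, so $N_j(q)\ne\pm q$. A slight turn to the appropriate side at time $s$ therefore takes the evader, at time $T$, to a point $Q'$ with

$$|Q'-P_j^0|>1+\nu T,\qquad |Q'-P_i(s)|>1+\nu(T-s).$$

The turn does not change $P_i(s)$, because the strategy is nonanticipative. Both ranges exceed $1$ at time $T$, and by continuity slightly earlier. This contradicts optimality. ∎

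### 5.2. A feint against the forced replies

*Proof of Theorem 3.*

*The meaning of (8).* For one pursuer, regard $e$, $T$ and $N$ as smooth functions of the angle $\alpha$ from $P^0$ to $e$. Put

$$G(\alpha)=\nu|N'|^2-N\cdot e,\qquad A=1-\nu^2,\qquad L=1+\nu T,\qquad D=\sqrt{1-Aa^2}.$$

The tracking time solves $AT^2-2(a\cos\alpha+\nu)T=1-a^2$. At $\alpha=\pi/2$ this gives $AT=\nu+D$ and $T'=-aT/D$. Differentiating $LN=Te-P^0$ and taking squared norms gives, at the same angle,

$$L^2|N'|^2=T^2+AT'^2=T^2/D^2 .$$

Also $N\cdot e=T/L$ and $AL=1+\nu D$ there. Hence

$$G(\pi/2)=\frac{T(\nu T-LD^2)}{L^2D^2}=\frac{T}{L^2D^2}\big[a^2(1+\nu D)-1\big]>0 .$$

Fix $\alpha\in(\pi/2,\pi)$ with $G(\alpha)>0$.

*The team.* Let pursuers 1 and 2 form a mirror pair with axis $q$, angle $\alpha$, and value $T$. Write $q_\phi$ for $q$ rotated by the angle $\phi$, and $q^\perp=q_{\pi/2}$. For a small $\varepsilon>0$, let pursuers 3 and 4 be the reflections of 1 and 2 in the line spanned by $q_\varepsilon$. Then $\{1,3\}$ and $\{2,4\}$ are mirror pairs with axis $q_\varepsilon$ and angles $\alpha\pm\varepsilon$. Suppose that a strategy is optimal for both.

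*The feint.* Let the evader hold $q_\varepsilon$ for a short time $s$, and then hold $q_{cs}$, where the constant $c$ is chosen below. Lemma 2 gives $P_i(s)=P_i^0+\nu sN_i(q_\varepsilon)$ for $i=1,2$. At time $T$, the range from pursuer $i$ is therefore at least $1+g_i(s)$, where

$$g_i(s)=\big|sq_\varepsilon+(T-s)q_{cs}-P_i^0-\nu sN_i(q_\varepsilon)\big|-1-\nu(T-s).$$

With $n_i=N_i(q)$, we have $g_i(0)=0$ and

$$g_i'(0)=n_i\cdot(q_\varepsilon-q+cTq^\perp)+\tfrac\nu2\,|N_i(q_\varepsilon)-n_i|^2 .$$

The vectors $n_1,n_2$ have equal components along $q$ and opposite nonzero components along $q^\perp$. So we can choose $c$ to make the two derivatives equal. Their common value is their mean,

$$-(n_1\cdot q)(1-\cos\varepsilon)+\frac\nu4\sum_{i=1}^2|N_i(q_\varepsilon)-n_i|^2=\frac{\varepsilon^2}2G(\alpha)+o(\varepsilon^2).$$

Fix $\varepsilon$ so small that this is positive. For small $s>0$, both ranges exceed $1$ at time $T$, and hence slightly earlier. The strategy is not optimal for $\{1,2\}$.

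Finally, a teammate-blind rule that was optimal in each two-pursuer game would be optimal for all three pairs when applied to these four pursuers. ∎

## 6. Examples

### 6.1. A ring of sensors

Take $R=10$, $\mu=2$ and $v=1$. Place $n$ pursuers at equal angles on the circle of radius $5$ about the evader, so that Theorem 2 applies. The $k$-th smallest angle between a heading and the vectors $P_i^0$ is at most $k\pi/n$, and some heading attains this bound. The value of $k$-of-$n$ detection is therefore

$$\frac{p+\sqrt{p^2+225}}3,\qquad p=10+10\cos\frac{k\pi}n .$$

| $(k,n)$ | $(1,2)$ | $(1,3)$ | $(2,3)$ | $(3,3)$ |
|---|---|---|---|---|
| Value | 9.343 | 12.071 | 6.937 | 5 |

The first entry is the centered benchmark of [1], attained here by two pursuers that do not know of each other.

### 6.2. The selfish rule beyond its range

Let $1/\sqrt2<a<1$, and place two identical pursuers at $\pm(0,aR)$. Choose $\lambda\in(0,1)$ with $\lambda^2=B/(a^2(4a^2-1))$. Let the evader spend equal times on the two headings $(\lambda,\pm\sqrt{1-\lambda^2})$. As $\nu\to1$, the mean of $m$ for the pursuer with $x=(0,a)$ tends to

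$$\bar m=\frac{(\lambda,\ a\lambda^2)}{B+a^2\lambda^2},\qquad\text{and}\qquad |4a^2B\,\bar m-x|=1 .$$

The other pursuer is symmetric. So this maneuver ends outside both disks if its normalized duration is fixed above $4a^2B$ and $\nu$ is close to $1$. The normalized value $f(0)$ tends to $1$. In the limit, the selfish rule thus secures at most the fraction $4a^2(1-a^2)$ of the value.

## 7. Conclusions and open problems

Pursuers that start within $R_i/\sqrt2$ of a faster evader, and know its heading, can play optimally without knowing the team or the detection requirement. No larger constant works for all speed ratios. The obstruction remains under full communication, because different pairs can need incompatible motions.

Three questions remain open.

1. *A fixed speed ratio.* Theorem 2 and condition (8) bound the critical distance from below and above, and the bounds meet as $\nu\to1$. We have not determined it for fixed $\nu$.
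2. *The loss beyond the range.* By Section 6.2, the selfish rule can secure an arbitrarily small fraction of the value near the sensing boundary. Does another teammate-blind rule secure a fixed fraction whenever all pursuers initially detect the evader?
3. *Local sensing.* What can be guaranteed if a pursuer learns the evader's heading only while it detects the evader itself?

## Appendix A. Proof of Lemma 1

We have $B\ge1/2$. Put $\theta=2\nu/(1+\nu)$, so that $\theta=\nu+\nu(1-\theta)$. The right side of (5) is concave in $f$, with slope greater than $1+\nu$. Hence $f$ and $r$ are increasing and convex, and $0<r'<\theta$. Substitution in (5) also gives $f(\pm a)=1\pm a$.

**Step 1: reweighting.** Write $r$ for the random variable $r(x\cdot e)$. Put $\hat r=1/\mathbb E[1/r]$, and define a new expectation by $\mathbb E'[\,\cdot\,]=\hat r\,\mathbb E[\,\cdot\,/r]$. Set

$$b=\mathbb E'e,\qquad \zeta=x\cdot q,\qquad \beta=x\cdot b,\qquad \delta=\zeta-\beta,\qquad \chi=\beta+\nu a^2,$$

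$$\tau=f(\zeta),\qquad \sigma=f(\beta),\qquad \rho=r(\beta),\qquad K=\frac{1-|b|^2}\rho .$$

Then $\mathbb E\,m(e)=(b+\nu x)/\hat r$, and Jensen's inequality gives $\hat r=\mathbb E'r\ge\rho$. The unit ball about $x$ contains the origin, so it suffices to prove $|\tau(b+\nu x)/\rho-x|\le1$.

Equation (5) at $\beta$ gives $|b+\nu x|^2=\rho\,(1+\nu-\nu B/\sigma-K)$. After squaring, the goal becomes $K\ge K^*$, where

$$K^*=1+\nu\Big(1-\frac B\sigma\Big)-\frac{2\chi}\tau-\frac{B\rho}{\tau^2}=\frac1\tau\Big[2\delta-\nu B\,\frac{(\tau-\sigma)^2}{\tau\sigma}\Big]. \tag{A.1}$$

The second form uses (5) at $\zeta$. It settles the case $\delta\le0$, so assume $\delta>0$. Then $\tau>\sigma$. Moreover, $e$ is not almost surely constant, so $\lambda<1$ and $K>0$.

**Step 2: a covariance bound.** Put $c=\lambda q-b$, so that $\hat r\,c=\operatorname{Cov}'(r,e)$. Since $0<r'<\theta$, comparing two independent copies of $e$ gives

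$$\operatorname{Var}'r\le\theta\operatorname{Cov}'(r,x\cdot e)=\theta\hat r\,x\cdot c .$$

The Cauchy–Schwarz inequality gives $\hat r^2|c|^2\le(1-|b|^2)\operatorname{Var}'r$. Together with $\hat r\ge\rho$, these yield $x\cdot c\ge0$ and $|c|^2\le\theta K\,x\cdot c$. Define

$$k=\frac{K\rho+|c|^2}{\rho+\theta\,x\cdot c}\in(0,K],\qquad \omega=\frac{2c}k-\theta x .$$

Then $|\omega|\le\theta a$, because

$$\tfrac14k^2\big(|\omega|^2-\theta^2a^2\big)=|c|^2-k\theta\,x\cdot c=(k-K)\rho\le0 .$$

Put $w=\omega\cdot q$ and $\eta=(1-\lambda)/(1+\lambda)$. Let $x_\perp,\omega_\perp$ be the components of $x,\omega$ orthogonal to $q$. By (5),

$$\gamma:=\rho-\theta\beta=1-\nu(1-\theta)(1-B/\sigma)\ge\theta. \tag{A.2}$$

The numerator of $k$ equals $1-\lambda^2+2\lambda\,q\cdot c$, and its denominator equals $\gamma+\theta\lambda\zeta$. Since $2q\cdot c=k(w+\theta\zeta)$,

$$1-\lambda^2=k(\gamma-\lambda w). \tag{A.3}$$

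Now $2\delta=(1+\eta)(1-\lambda^2)\zeta+2x\cdot c$. Substituting (A.3) gives

$$2\delta=kM,\qquad M=(1+\eta)\gamma\zeta+\theta a^2+\eta\zeta w+x_\perp\cdot\omega_\perp. \tag{A.4}$$

If $M\le\tau$, then (A.1) gives $K^*\le k\le K$, as required. For this comparison we rewrite (5) as

$$\tau=\theta(1+\zeta)+(1-\theta)(2\zeta+B/\tau). \tag{A.5}$$

**Step 3: the case $\zeta\le0$.** The last two terms of $M$ sum to $(\eta\zeta q+x_\perp)\cdot\omega\le\theta a^2$. With (A.2), this gives

$$M\le\theta\zeta+2\theta a^2\le\theta(1+\zeta).$$

By (5),

$$2\zeta+B/\tau=(1+\nu)\tau+\nu B/\tau-2\nu\ge\nu\big(2\sqrt{2B}-2\big)\ge0 .$$

Thus $M\le\tau$ by (A.5). From now on, $\zeta>0$.

**Step 4: preliminary estimates.** For $|\xi|\le a$ we have $\xi(f(\xi)-1)\le a^2$. This is equivalent to $x\cdot m(e)\ge x\cdot e$. Taking expectations gives $\chi/\hat r\ge\lambda\zeta\ge0$, so by (5)

$$0\le2\chi=(1-\nu)(\sigma-B/\sigma)+2\nu(\sigma-B). \tag{A.6}$$

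Both terms would be negative if $\sigma<B$. Hence $\sigma\ge B$, and (A.2) gives $\gamma\le1$.

Next, $\tau\sigma\ge B$. Otherwise $B\le\sigma<B/\tau$, so $B<\tau<1$. The right side of (A.6) increases with $\sigma$, and replacing $\sigma$ by $B/\tau$ would give

$$2\chi<-2\zeta-2\nu(1-\tau)(1-B/\tau)<0 .$$

Subtracting (5) at $\beta$ from (5) at $\zeta$ now yields

$$2\delta=(\tau-\sigma)\Big(1+\nu+\frac{(1-\nu)B}{\tau\sigma}\Big)\le2(\tau-\sigma). \tag{A.7}$$

**Step 5: the bound $K^*\le47/48$.** Put $p=\sigma/B\ge1$ and $\kappa=\min\{1,(3p-2)/2\}$. We have

$$\tau\le1+a\le\tfrac{12}7,\qquad B/\tau^2\ge\tfrac16,\qquad \rho\ge1-\nu+\nu p/2 .$$

Also, by (A.6),

$$2\chi\ge2\kappa\chi\ge\kappa\big[(1-\nu)(p/2-1/p)+\nu(p-1)\big].$$

The first form in (A.1) therefore gives $1-K^*\ge(1-\nu)H_0+\nu H_1$, where

$$H_0=\frac16-\frac{7\kappa}{12}\Big(\frac1p-\frac p2\Big),\qquad H_1=\frac p{12}+\frac{7\kappa}{12}(p-1)-1+\frac1p .$$

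The identity $p-(3p-2)(2-p^2)=(p-1)^2(3p+4)$ shows that $\kappa(1/p-p/2)\le1/4$. Hence $H_0\ge1/48$.

If $p\ge4/3$, then $\kappa=1$ and

$$H_1=\frac{2p}3+\frac1p-\frac{19}{12}\ge2\sqrt{2/3}-\frac{19}{12}>\frac1{48}.$$

If $p=1+y$ with $0\le y\le1/3$, then $1/p\ge1-y+\frac34y^2$, and

$$H_1\ge\frac1{12}-\frac58y+\frac{13}8y^2\ge\frac1{12}-\frac{25}{416}>\frac1{48}.$$

Thus $K^*\le47/48$.

**Step 6: conclusion.** Suppose that $K<K^*$. Then $k<47/48$ by Step 5, and $M>\tau$ by Step 2.

Since $k<1$, $\gamma\le1$ and $|w|<1$, equation (A.3) gives $\lambda w<\lambda^2$. Hence $w<\lambda$, and $Y=\eta(1+w)$ lies in $(0,1)$. Combining (A.4) and (A.5) with $\gamma\le1$ and $B/\tau\ge1/4$ gives

$$M-\tau\le\zeta(Y-1+\theta)+x_\perp\cdot\omega_\perp-\frac\theta2-\frac{1-\theta}4 .$$

Here $Y-1+\theta\le\theta Y$ and $|\omega_\perp|^2\le\theta^2(1/2-w^2)$. The first two terms are therefore at most $x\cdot(\theta Yq+\omega_\perp)$, and the Cauchy–Schwarz inequality yields

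$$0<M-\tau\le\theta X-\frac{1-\theta}4,\qquad X=\frac{\sqrt{1+2(Y^2-w^2)}-1}2. \tag{A.8}$$

In particular $X>0$, so $Z=\sqrt{Y^2-w^2}$ lies in $(0,Y]$. Put $h=Z/(2+2Z^2)\le1/4$. By (A.3),

$$\frac1k\le\frac{1-\lambda w}{1-\lambda^2}=\frac{(1+Y)^2-w^2}{4Y}\le\frac12+\frac{1+Z^2}{4Z}=\frac12+\frac1{8h}. \tag{A.9}$$

Thus $h\le k/(8-4k)$.

If $Z\ge3/4$, then (A.9) would give $k\ge48/49>47/48$. So $Z<3/4$, and

$$Z(1+Z^2)-h\le\frac34\Big(\frac{25}{16}-\frac8{25}\Big)<1 .$$

It follows that $X(1+X)=Z^2/2=hZ(1+Z^2)\le h(1+h)$, so $X\le h$. By (A.8),

$$M-\tau\le\nu h+(1-\theta)\big(\nu h-\tfrac14\big)\le\nu h .$$

Finally, (A.7) and (A.4) give $\tau-\sigma\ge kM/2>k\tau/2$. Therefore

$$\nu B\,\frac{(\tau-\sigma)^2}{\tau\sigma}\ge\frac{\nu k^2}{8-4k}\ge\nu kh\ge k(M-\tau)=2\delta-k\tau .$$

The second form in (A.1) now gives $K^*\le k\le K$, a contradiction. ∎

## References

[1] J. Rubio, U. Ruiz, Escaping two moving sensing disks: Explicit characteristics and the complete value of a two-pursuer detection game, arXiv:2611.35754 (2026).

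[2] R. Isaacs, *Differential Games*, Wiley, New York, 1965.

[3] J. Lewin, J. V. Breakwell, The surveillance-evasion game of degree, *J. Optim. Theory Appl.* 16 (1975) 339–353.

[4] P. Braun, D. Coutinho, T. L. Molloy, I. Shames, Semi-explicit solutions to the prying-pedestrian surveillance-evasion differential game and extensions to two pursuers, arXiv:2607.21087 (2026).

[5] I. E. Weintraub, A. Von Moll, E. Garcia, D. W. Casbeer, M. Pachter, Surveillance of a faster fixed-course target, arXiv:2209.11289 (2022).

[6] L. A. Petrosyan, *Differential Games of Pursuit*, World Scientific, 1993.

[7] B. N. Pshenichnyi, Simple pursuit by several objects, *Cybernetics* 12 (1976) 484–485.

[8] M. Dorothy, D. Maity, D. Shishika, A. Von Moll, One Apollonius circle is enough for many pursuit-evasion games, arXiv:2111.09205 (2021).

[9] M. Casini, A. Garulli, Cooperative versus decentralized strategies in three-pursuer single-evader games, arXiv:2001.09048 (2020).
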